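# PROJECTIONS OF CONVEX POLYHEDRAL SETS BY SHORT LINEAR SCHEMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A$ be a real $m\times n$ matrix, $m\ge2$, and let $Y$ be the set of $y$ for which

$$Ax+By\ge d \tag{1.1}$$

can be solved for $x$. Kohler defined $Y$ by one inequality for each extreme ray of the cone $wA=0,\ w\ge0$, and showed that no shorter list serves for all $B$ and $d$. This list can be exponentially long.

We show that $Y$ is also defined by one condition $\psi(d-By)\le0$. Here $\psi$ depends only on $A$ and is given by a fixed sequence of $m^{O(\log(n+2))}$ additions, multiplications by real constants, and maxima. The entries of $A$ are arbitrary and their size does not enter the bound. The result is one of existence: we do not bound the work of finding the constants.

If negative constants may be applied only to linear forms, then an explicit $(2n+2)\times n$ matrix requires at least $2^{n/4}/3$ operations.

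## 1. INTRODUCTION

We study the following problem.

> Knowing only $A$, give a short formula, free of $x$, which says whether (1.1) has a solution $x$, whatever $B$, $d$ and $y$ may be.

Write $b=d-By$, and call $b$ *solvable* if $Ax\ge b$ has a solution. Let $G$ contain one vector from each extreme ray of $C=\{w\mid wA=0,\ w\ge0\}$. The main theorem of Kohler [11] says that $b$ is solvable exactly when

$$wb\le0\qquad\text{for all }w\in G, \tag{1.2}$$

and that none of these inequalities can be spared. For fixed $n$ their number can be of order $m^{n+1}$.

No list can improve on (1.2), but a formula which reuses intermediate results might. A *scheme* is a sequence of functions of $b$, called *lines*. Each line is a coordinate $b_i$ or has one of the forms

$$f+g,\qquad \lambda f,\qquad \max(f,g),$$

where $f,g$ are earlier lines and $\lambda$ is a real constant. Its *length* is the number of lines. It *defines the projection* if its last line $\psi$ satisfies $\psi(b)\le0$ exactly for the solvable $b$. A scheme has no branching, and never multiplies or divides two computed quantities. Kohler's list gives the scheme $\max_{w\in G}wb$.

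Our main result, Theorem 6.1, is that for every real $A$ the projection is defined by a scheme of length $m^{O(\log(n+2))}$. Theorem 7.1 shows that this is impossible if maxima are only combined with nonnegative multipliers, as in Fourier–Motzkin elimination.

Section 2 introduces an auxiliary kind of program which may branch on linear tests. Section 3 proves a version of a recent recursion for mean-payoff games [13]. Section 4 replaces the numbers occurring in the problem by numbers with short exponents, and Section 5 combines these tools into a test program. Section 6 removes the branching. The lower bound is in Section 7, earlier work is compared in Section 8, and Section 9 gives applications.

## 2. SCHEMES AND TEST PROGRAMS

Suppose first that $A$ is one column, with entries $+1$ on $I^+$ and $-1$ on $I^-$, both sets being nonempty. Then (1.2) has $|I^+||I^-|$ members, whereas

$$\psi(b)=\max_{i\in I^+}b_i+\max_{i\in I^-}b_i$$

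has length $O(m)$. We seek a saving of this kind for every $A$.

Deleting dependent columns does not change the solvable vectors, and for $A=0$ we may use $\max(0,b_1,\dots,b_m)$. So until the end of Section 6 we assume that $A$ has rank $n\ge1$. "Polynomial" means at most $m^{O(1)}$, and all constants implied by $O(\cdot)$ are absolute. We need the following definitions.

(i) For a set $J$ of $n$ row indices, $\Delta_J=\det A_J$. We call $J$ a *basis* if $\Delta_J\ne0$. For a set $K$ of $n+1$ row indices, $F_K(b)=\det(A_K,b_K)$.

(ii) For a basis $J$, put $T^J=AA_J^{-1}$ and $c^J(b)=b-T^Jb_J$. By Cramer's rule, for $i\notin J$ and $k\in J$,

$$T^J_{ik}=\pm\Delta_{J-k+i}/\Delta_J,\qquad c^J_i(b)=\pm F_{J+i}(b)/\Delta_J, \tag{2.1}$$

with signs determined by the indices.

(iii) We say that $b$ is *solvable on* $I$ if $A_Ix\ge b_I$ has a solution.

(iv) A *switched scheme* has real inputs $b_1,\dots,b_m,u$ and a string $\sigma$ of input bits. Its further lines have the forms $f+g$, $\lambda f$ and $\sigma_jf$. For each $\sigma$ its last line is a linear form $\ell_\sigma(b,u)$.

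(v) A *test program* is a deterministic Turing machine, together with an advice string and a switched scheme. The last two depend on $A$ and have polynomial length. The machine does not see $b$, but it may write a string $\sigma$ and learn the sign of $\ell_\sigma(b,1)$.

**Lemma 2.1**

*Let $I$ contain a basis.*

*(a) If $b$ is solvable on $I$, then some basis $J\subseteq I$ has $c^J_i(b)\le0$ for all $i\in I$.*

*(b) Otherwise there are a basis $J\subseteq I$ and $i\in I\setminus J$ such that the vector $w$ with $w_i=1$, $w_k=-T^J_{ik}$ for $k\in J$, and zeros elsewhere, spans an extreme ray of $C$ and has $wb=c^J_i(b)>0$.*

**Proof:**

For (a), take a vertex of $\{x\mid A_Ix\ge b_I\}$. For (b), apply (1.2) to $A_I$. The support of an extreme vector is a minimal dependent set of rows. Remove one index $i$ from it and extend the rest to a basis in $I$. Q.E.D.

**Lemma 2.2**

*Switched schemes of polynomial length can perform the following operations, where $J$, $K$ and the exponents are specified by bits:*

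*(a) multiply a line by $\Delta_J$;*

*(b) form $F_K(b)$;*

*(c) multiply a line by $\prod_l\lambda_l^{\gamma_l}$, for polynomially many fixed $\lambda_l>0$ and integers $\gamma_l$ with polynomially many bits.*

**Proof:**

By [12], the determinant is the sum, over the source-to-sink paths of an acyclic graph of polynomial size, of the product of the edge labels. Each label is a constant or a signed matrix entry. Put the given line at the source and evaluate the graph in order. This needs only additions and multiplications by labels. To multiply $f$ by $A_{ij}$, with the row selected by indicator bits, use $\sum_i\sigma_i(A_{ij}f)$. This proves (a).

Expansion along the last column gives (b). For (c), let each binary digit of $|\gamma_l|$ switch a multiplication by a constant $\lambda_l^{\pm2^j}$. Q.E.D.

## 3. THE LABELLING METHOD

The recursion in this section is in substance that of OpenAI's algorithm for mean-payoff games [13]. We claim no novelty for it, but we prove the form we need.

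Let $E$ have $e\ge2$ elements, let $\emptyset\ne U\subseteq E$, and let $h\in\mathbb R^U$. For $z\in\mathbb R^E$ put

$$\alpha(z)=\max_{j\in U}(h_j-z_j),\qquad U^+(z,D)=\{j\in U\mid h_j-z_j\ge\alpha(z)-D\},$$

$$\beta(z)=\max_{j\in U}(z_j-h_j),\qquad U^-(z,D)=\{j\in U\mid z_j-h_j\ge\beta(z)-D\}.$$

**Lemma 3.1**

*There is a deterministic procedure which, given $E$ and an integer $L\ge1$, asks questions $z\in\mathbb Q^E$ of $(eL)^{O(1)}$ bits, each answered by a subset of $E$. Whatever the answers, it stops after $(eL)^{O(\log e)}$ steps with a set $S$. For all $U$ and $h$ with $\|h\|_\infty\le2^{L-1}$:*

*(a) if the answer to each question $z$ contained $U^+(z,1)$, then $U\subseteq S$;*

*(b) if the answer to each question $z$ was disjoint from $U^-(z,1)$, then $U\cap S=\emptyset$.*

**Proof:**

We define $\mathrm{Label}(z,D,\mu,\nu)$, where $D$ is a power of 2 and $\mu,\nu$ are positive weights on $E$. If $D\le1$, ask the question $z$ and return the answer. Otherwise, if $\mu_j\nu_j>1$ for all $j$, return $\{j\mid\mu_j\le1\}$. In the remaining case start with $v=z$ and do the following.

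1. Compute $S=\mathrm{Label}(v,D/32,\mu,\frac87\nu)$. Lower by $D/32$ every $v_j$ with $j\notin S$ and $v_j>z_j-3D$. Repeat until nothing moves, and call the result $v'$.
2. Compute $S=\mathrm{Label}(v,D/32,\frac87\mu,\nu)$. Raise by $D/32$ every $v_j$ with $j\in S$ and $v_j<z_j+3D$. Repeat until nothing moves, and call the result $v''$.
3. Compute $S_0=\mathrm{Label}(v'',D/2,\mu,\nu)$. Put $(\mu'_j,\nu'_j)=(\mu_j/2,4\nu_j)$ for $j\in S_0$, and $(4\mu_j,\nu_j/2)$ otherwise. Compute $S_1=\mathrm{Label}(z,D,\mu',\nu')$.
4. Return $\{j\mid v''_j>z_j+D\}\cup\{j\in S_1\mid v''_j\ge z_j-D\}$.

The procedure is the call with $z=0$, $D=2^L$ and all weights $1/e$.

The call for $S_0$ halves $D$. The other $O(e)$ calls do not increase $D$, and they multiply every $\mu_j\nu_j$ by at least $8/7$. This can happen only $O(\log e)$ times along a chain of calls. Hence there are $(eL)^{O(\log e)}$ calls. All questions have entries in $\frac1{16}\mathbb Z$ of size at most $6\cdot2^L$, and the weights have $O(\log e)$ bits.

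Write $\mu(X)=\sum_{j\in X}\mu_j$. We prove the following by induction on the calls.

- Under the hypothesis of (a), if $\mu(U^+(z,16D))\le1$, then the result contains $U^+(z,D)$.
- Under the hypothesis of (b), if $\nu(U^-(z,16D))\le1$, then the result avoids $U^-(z,D)$.

For the first call these assertions are the lemma. They are immediate in the two terminal cases. In the recursive case $\|v-z\|_\infty\le3D$ throughout, so

$$U^\pm(v,8D)\subseteq U^\pm(z,16D). \tag{3.1}$$

*Case (a).* By (3.1), the induction hypothesis applies to every call in step 1. So no index of $U^+(v,D/32)$ is lowered, and $\alpha(v')=\alpha(z)$. Step 2 then gives $\alpha(v'')\le\alpha(z)$.

Suppose $\mu(U^+(v'',D/2))\le7/8$. Then the induction hypothesis applies to the last call of step 2, so an index attaining $\alpha(v'')$ belongs to $S$. It did not move, so it has $v''_j=z_j+3D$. Therefore

$$\alpha(v'')\le\alpha(z)-3D\qquad\text{or}\qquad\mu(U^+(v'',D/2))>7/8. \tag{3.2}$$

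Every $j\in U^+(z,D)$ satisfies

$$v''_j-z_j\ge\alpha(z)-\alpha(v'')-D\ge-D.$$

Under the first alternative of (3.2), $v''_j-z_j\ge2D$ and $j$ is returned. Under the second, put $X=U^+(z,16D)$. By induction $S_0\supseteq U^+(v'',D/2)$, so $\mu(X\setminus S_0)<1/8$ and $\mu'(X)\le\frac12+\frac48=1$. Hence $j\in S_1$, and again $j$ is returned.

*Case (b).* Here $\beta(v')\le\beta(z)$, and the last call of step 1 shows in the same way that

$$\beta(v')\le\beta(z)-3D\qquad\text{or}\qquad\nu(U^-(v',D/2))>7/8.$$

The induction hypothesis applies to every call in step 2, so $\beta(v'')=\beta(v')$. As $v''\ge v'$, it follows that $U^-(v',D/2)\subseteq U^-(v'',D/2)$. Thus the same alternatives hold at $v''$.

Every $j\in U^-(z,D)$ has $v''_j\le z_j+D$. Under the first alternative it has $v''_j\le z_j-2D$. Under the second, $\nu'(U^-(z,16D))\le1$, so $j\notin S_1$. In neither case is $j$ returned. Q.E.D.

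## 4. THE MINORS OF $A$

We shall apply Lemma 3.1 to the logarithms of a certificate from Lemma 2.1. These logarithms are not bounded in terms of $m$, so we must shorten them, using only tests linear in $b$. Put

$$\Omega=3^n,\quad V=4(m+1)\Omega,\quad\varepsilon=\frac1{32V^3},\quad\Theta=\frac{3(m+2)}{\varepsilon},\quad R=2^{m+5},$$

and write $\lg v=\Theta\log_2|v|$.

Consider the integer polynomials in the entries of $A$ which have degree at most $m^2$ and whose coefficients have absolute sum at most $2^{2m^3}$. Let $\mathcal F$ be the set of their nonzero values. It contains the nonzero $\Delta_J$. It also contains every nonzero determinant of order at most $m$ with entries among $0$ and the $\pm\Delta_J$.

**Lemma 4.1**

*There are positive reals $\delta_1,\dots,\delta_s$ with $\delta_s=1$, and positive integers $H_1,\dots,H_s$ with $H_s\ge2\Theta^2$, with the following properties. Write $\langle\gamma\rangle=\sum_l\gamma_l\delta_l$ and $\Gamma(t)=\{\gamma\in\mathbb Z^s\mid |\gamma_l|\le tH_l\text{ for all }l\}$.*

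*(a) The numbers $s$ and $\log H_l$ are polynomial.*

*(b) For $l<s$ we have $\delta_l>R\sum_{j>l}H_j\delta_j$.*

*(c) For each $f\in\mathcal F$ there is $\gamma\in\Gamma(1)$ with $0\le\lg f-\langle\gamma\rangle<1$.*

**Proof:**

Call $f_1,\dots,f_r\in\mathcal F$ *separated* if the absolute values of their $2^r$ subproducts differ pairwise by factors of at least 2. Then the $2^{2^r}$ sums of sets of subproducts are distinct. Each is the value of an integer polynomial in at most $m^2$ variables, of degree at most $rm^2$, with coefficients of size at most $2^{3m^3r}$. Counting these polynomials gives

$$2^r\le(3m^3r+2)(rm^2+1)^{m^2}.$$

Hence $r=O(m^2\log m)$. Take a longest separated sequence, which is nonempty because $2\in\mathcal F$, and let $\lambda^0=(\lg f_1,\dots,\lg f_r)$. Appending any $f\in\mathcal F$ destroys separation, so

$$|\lg f-\tau\cdot\lambda^0|<\Theta\quad\text{for some }\tau\in\{0,\pm1\}^r. \tag{4.1}$$

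We now decompose $\lambda^0$ as Frank and Tardos do [4]. Put $Q=4rR$ and $\rho_l=\|\lambda^l\|_\infty$. As long as $\rho_{l-1}>6R\Theta^2Q^r$, use Dirichlet's theorem to choose an integer $1\le q\le Q^r$ and a vector $p^l\in\mathbb Z^r$ with

$$\|q\lambda^{l-1}/\rho_{l-1}-p^l\|_\infty\le1/Q.$$

Put $\delta_l=\rho_{l-1}/q$, $H_l=rq$ and $\lambda^l=\lambda^{l-1}-\delta_lp^l$. Then $\|p^l\|_\infty\le q$ and $\rho_l\le\delta_l/Q$. Zero entries stay zero and an entry of largest size becomes zero, so there are at most $r$ steps. Let their number be $s-1$, and put $\delta_s=1$ and $H_s=\lceil r\rho_{s-1}\rceil+2\Theta^2$. This gives (a).

For $l<s$ we have $\delta_l>6R\Theta^2$, and therefore

$$\sum_{j>l}H_j\delta_j\le2r\rho_l+3\Theta^2<\delta_l/R.$$

This is (b). For (c), take $\tau$ from (4.1), put $\gamma_l=\tau\cdot p^l$ for $l<s$, and let $\gamma_s$ be the integer part of what remains of $\lg f$. Q.E.D.

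Put $W=2R\max_lH_l$ and $[\gamma]=\sum_l\gamma_lW^{s-l}$. For nonzero $\gamma\in\Gamma(R)$, both $\langle\gamma\rangle$ and $[\gamma]$ have the sign of the first nonzero entry of $\gamma$. In particular both functions order $\Gamma(R/2)$ lexicographically.

Call the numbers $0,\pm1,\pm T^J_{ik}$ *coefficients*, and the numbers $\pm c^J_i(b)$ *values*. The two kinds are kept distinct even when they are numerically equal.

**Lemma 4.2**

*Let coefficients and values be named to a test program one at a time. In polynomially many steps each, it can assign them images as follows. Zero has image zero. A nonzero $v$ has image*

$$\tilde v=\operatorname{sign}(v)\,2^{\phi(v)/\Theta},$$

*where $\phi(v)$ is an integer of polynomially many bits. Numbers of the same kind and absolute value receive the same $\phi$, and the coefficient $1$ has image $1$.*

*Suppose that $\sum_j a_jv_j=0$ is a relation of at most $m+2$ terms among numbers named, in which the $a_j$ are coefficients and the $v_j$ are all of one kind. Then*

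$$\Big|\sum_j\tilde a_j\tilde v_j\Big|\le\varepsilon\max_j|\tilde a_j\tilde v_j|. \tag{4.2}$$

**Proof:**

By (2.1) and Lemma 2.2, the program can find the signs of coefficients and values. For $\gamma\in\Gamma(R)$, it can compare $\langle\gamma\rangle$ with $\lg a$ for a coefficient $a$, and with $\lg v-\lg v'$ for values $v,v'$. Indeed, the latter comparison asks for the sign of

$$|\Delta_{J'}||F_K(b)|-2^{\langle\gamma\rangle/\Theta}|\Delta_J||F_{K'}(b)|,$$

which is a linear form once the signs of its factors are known. For $t\le R/2$, binary search therefore finds the greatest $\gamma\in\Gamma(t)$, if any, with $\langle\gamma\rangle$ not exceeding such a quantity.

*Coefficients.* By Lemma 4.1(c), a nonzero coefficient $a$ has $0\le\lg a-\langle\gamma\rangle<1$ for some $\gamma\in\Gamma(3)$. Take the greatest such $\gamma$ and put $\phi(a)=[\gamma]$.

*Values.* We keep a list of nonzero values called *anchors*. A nonzero value $v$ *attaches* to an anchor $v'$ if

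$$0\le\lg v-\lg v'-\langle\gamma\rangle<1\quad\text{for some }\gamma\in\Gamma(5).$$

If it attaches to any, take the first such anchor and the greatest such $\gamma$, and put $\phi(v)=\phi(v')+[\gamma]$. Otherwise $v$ becomes a new anchor.

There are never more than $m$ anchors. To see this, take $m+1$ nonzero values. Their numerators $F_K$ are linear forms in $m$ variables, so by Cramer's rule they satisfy a nontrivial linear relation with multipliers in $\mathcal F\cup\{0\}$. At $b$, the two largest terms of this relation differ in size by a factor of at most $m$. For the corresponding values, $\lg v-\lg v'$ is thus within $\lg m$ of a signed sum of four numbers $\lg f$ with $f\in\mathcal F$. Since $H_s\ge\lg m+3$, each of these two values attaches to the other.

We define $\phi$ on the anchors so that, when there are $t$ of them,

$$\lg v-\lg v'\ge\langle\gamma\rangle\ \Longrightarrow\ \phi(v)-\phi(v')\ge[\gamma] \tag{4.3}$$

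for all anchors $v,v'$ and all $\gamma\in\Gamma(R/2^t)$. For $v=v'$ this holds because $\langle\gamma\rangle$ and $[\gamma]$ have the same sign. The first anchor receives $\phi=0$.

For a new anchor $v$, condition (4.3) with $t+1$ in place of $t$ imposes

- the lower bound $\phi(v')+[\gamma']$ whenever $\lg v-\lg v'\ge\langle\gamma'\rangle$;
- the upper bound $\phi(v'')-[\gamma'']$ whenever $\lg v''-\lg v\ge\langle\gamma''\rangle$.

The old condition, applied to $v''$, $v'$ and $\gamma'+\gamma''$, says that no lower bound exceeds an upper bound. The choice $\gamma=0$ supplies at least one bound. Let $\phi(v)$ be the greatest lower bound, or the least upper bound if there is no lower one. These are found by binary search, and all resulting integers have polynomially many bits.

*Proof of (4.2).* Write $p_j=a_jv_j$ and $\tilde p_j=\tilde a_j\tilde v_j$, and discard zero terms. If the $v_j$ are values, each term has an anchor $v$ and a $\gamma\in\Gamma(8)$ with

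$$0\le\lg p_j-\lg v-\langle\gamma\rangle<2,\qquad\lg\tilde p_j=\phi(v)+[\gamma].$$

Since $R/2^m\ge17$, condition (4.3) gives, for every integer $g$ with $|g|\le\Theta^2+2$,

$$\lg p_i-\lg p_j\ge g\ \Longrightarrow\ \lg\tilde p_i-\lg\tilde p_j\ge g-2. \tag{4.4}$$

If the $v_j$ are coefficients, the same argument applies with the anchors omitted.

Let $p_1$ be a term of largest size. If $\lg p_1-\lg p_j\le\Theta^2+2$, then (4.4), used in both directions, shows that this difference changes by less than 3 on passing to images. Otherwise both $|p_j/p_1|$ and $|\tilde p_j/\tilde p_1|$ are at most $2^{-\Theta}$. In either case

$$|\tilde p_j/\tilde p_1-p_j/p_1|\le3/\Theta.$$

Summing over $j$ gives (4.2). Q.E.D.

It follows from (4.2) that no term on its left is larger in size than $(1-\varepsilon)^{-1}$ times the sum of the sizes of the others.

## 5. A TEST PROGRAM FOR $Y$

**Theorem 5.1**

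*There is a test program which, given $I$ and a basis contained in $I$, decides whether $b$ is solvable on $I$ in $m^{O(\log(|I|+1))}$ steps.*

**Proof:**

Put $E=I\cup\{0\}$. Choose a polynomial $L$ such that all nonzero images satisfy $|\log_2|\tilde v||\le2^{L-1}$. Run the procedure of Lemma 3.1, and declare $b$ solvable exactly when $0\in S$. We must say how to answer a question $z$.

*Choice of basis.* For $i\in I$ write $\hat T^J_{ik}=\tilde T^J_{ik}2^{z_k-z_i}$. Take the members $k$ of the given basis in turn, and replace each by an $i\in I$ which maximizes $|\hat T^J_{ik}|$ for the current basis $J$. For $J'=J-k+i$ we have

$$T^{J'}_{ji}T^J_{ik}=T^J_{jk},\qquad T^{J'}_{jl}=T^J_{jl}-T^{J'}_{ji}T^J_{il}\quad(l\in J-k).$$

Apply (4.2) to these relations. The entries of the new column of $\hat T$ have size at most $(1-\varepsilon)^{-1}$, and the largest size in any other column grows by a factor of at most 3. We therefore end with a basis $J$ for which all $|\hat T^J_{ik}|\le\Omega$.

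*The answer.* Put $\hat c_i=\tilde c^J_i2^{z_0-z_i}$ and $\rho=\max(1,\max_{i\in I}|\hat c_i|)$. Form the matrix

$$M=\begin{pmatrix}\hat T^J&-\hat c/\rho\\0&1/\rho\end{pmatrix},$$

with rows indexed by $E$ and columns by $J\cup\{0\}$. Compute a rational matrix $M'$ of polynomial bit length whose entries are within $\varepsilon$ of those of $M$. Put $\zeta=(m+2)V\varepsilon$. Answer with the set of $j\in E$ for which

$$\|v\|_\infty\le V,\qquad M'v\ge-\zeta\mathbf 1,\qquad(M'v)_j\ge\tfrac14 \tag{5.1}$$

has a solution. This takes polynomially many steps, because rational linear inequalities can be decided in time polynomial in their bit length [9].

To prove correctness, imagine that the entries of a certificate from Lemma 2.1 are given images after the program has stopped. Lemma 4.2 applies to this longer sequence as well.

*Case A: $b$ is solvable on $I$.* Take the basis $J^*$ of Lemma 2.1(a). Let $\xi_i=-c_i^{J^*}(b)\ge0$ for $i\in I$, and let $\xi_0$ be the coefficient 1. For every basis $J\subseteq I$,

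$$\xi_i-\sum_{k\in J}T^J_{ik}\xi_k+c^J_i(b)\xi_0=0. \tag{5.2}$$

Let $U$ be the support of $\xi$, and put $h_j=\log_2\tilde\xi_j$. For a question $z$, let $\hat\xi$ be the vector $(\tilde\xi_j2^{-z_j})$, scaled to have largest entry 1.

Applying (4.2) to (5.2) gives $|\hat c_i|\hat\xi_0\le2(1+n\Omega)\le V$. It follows that $v=(\hat\xi_J,\rho\hat\xi_0)$ satisfies $\|v\|_\infty\le V$ and $\|Mv-\hat\xi\|_\infty\le\varepsilon V$. Hence $\|M'v-\hat\xi\|_\infty\le\zeta\le\frac14$, and $v$ solves (5.1) whenever $\hat\xi_j\ge\frac12$. Every answer thus contains $U^+(z,1)$, and Lemma 3.1 gives $0\in S$.

*Case B: $b$ is not solvable on $I$.* Take $w$ from Lemma 2.1(b), and let $w_0$ be the value $wb>0$. For every basis $J\subseteq I$,

$$\sum_{i\in I}w_iT^J_{ik}=0,\qquad w_0-\sum_{i\in I}w_ic^J_i(b)=0.$$

Let $U$ be the support of $(w,w_0)$, and put $h_j=-\log_2\tilde w_j$. Let $\hat w$ be the vector $(\tilde w_j2^{z_j})_{j\in E}$, scaled to have largest entry 1. By (4.2), $\|\hat wM\|_\infty\le\varepsilon\Omega$.

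If $\hat w_j\ge\frac12$ and $v$ solved (5.1), we would have

$$\tfrac18-m\zeta\le\hat wM'v\le(n+1)V(\Omega+m+1)\varepsilon.$$

This is impossible, since $m\zeta$ and the right side are each at most $V^3\varepsilon=\frac1{32}$. Every answer thus avoids $U^-(z,1)$, and Lemma 3.1 gives $0\notin S$. Q.E.D.

**Theorem 5.2**

*The same question can be decided by a test program in $m^{O(\log(n+1))}$ steps.*

**Proof:**

We use Clarkson's reweighting method [3], at first with random bits. Give every index of $I$ weight 1. In each round draw $O(n^3)$ indices in proportion to their weights, add the given basis, and call the resulting set $X$. If Theorem 5.1 finds $b$ unsolvable on $X$, stop with the answer "unsolvable".

Otherwise find a vertex of $A_Xx\ge b_X$. To do so, turn the inequalities into equations one at a time whenever solvability is preserved. This uses Theorem 5.1 for the matrix with rows $A$ and $-A$ and the right-hand side $(b,-b)$. The accepted rows have rank $n$. A basis $J$ among them is reached from the given basis by exchanges on nonzero $T_{ik}$.

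The rows violated at this vertex are those with $c_i^J(b)>0$. If the violated rows of $I$ carry at most the fraction $1/(3n+3)$ of the total weight, double their weights and call the round a *success*.

If $b$ is unsolvable on $I$, each success doubles the weight of one of the at most $n+1$ rows in the support of a fixed certificate $w$. After $t$ successes,

$$2^{t/(n+1)}\le m\exp\big(t/(3n+3)\big),$$

so $t\le3(n+1)\ln m$. Once this number is exceeded we may stop with the answer "solvable". The program never gives a wrong answer.

The sets $\{i\mid A_ix<b_i\}$ form a family of Vapnik–Chervonenkis dimension at most $n+1$. By the net theorem [5], a sample of size $O(n^3)$ meets every such set of relative weight above $1/(3n+3)$ with probability at least $3/4$. Allowing for sampling with polynomially many fair bits, each round stops or succeeds with probability at least $1/2$. So for any polynomial $q$, polynomially many rounds leave the program unfinished with probability at most $2^{-q}$.

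The course of the program depends on $b$ only through the signs of $2^{m^{O(1)}}$ affine functions on $\mathbb R^m$. These have $2^{m^{O(1)}}$ sign patterns. For suitable $q$, one string of random bits therefore works for all $b$, all $I$ and all initial bases. We add it to the advice, as in [1]. Q.E.D.

## 6. A SHORT DEFINITION OF $Y$

**Theorem 6.1**

*There is an absolute constant $c$ with the following property. For every real $m\times n$ matrix $A$ with $m\ge2$, there is a scheme $\psi$ of length at most $m^{c\log(n+2)}$ such that $\psi(b)=0$ if $Ax\ge b$ has a solution, and $\psi(b)>0$ otherwise. Consequently, for all $B$ and $d$,*

$$Y=\{y\mid\psi(d-By)\le0\}.$$

**Proof:**

A scheme is continuous, so it cannot imitate a test whose outcome is arbitrarily close to zero. We arrange that every test has a margin relative to a current unit $u$. The unit changes as rows are discarded, in the manner of Tardos [16].

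*Part 1. Discarding rows.* Scale the vectors of $G$ to have sum 1. Let $\omega$ be their least positive entry, or 1 if $G$ is empty. Put

$$\eta=\Big(1+\max_{J,i}\sum_{k\in J}|T^J_{ik}|\Big)^{-1}.$$

Let $\mathcal L$ be the finite set of forms $\ell_\sigma(b,u)$ of the program in Theorem 5.2, together with the forms $\Delta_Ju$. Choose $g\in(0,1]^m$ with $\ell(g,0)\ne0$ for every $\ell\in\mathcal L$ which depends on $b$. Fix a parameter $0<t\le\eta\omega$.

We keep a set $I$, a basis $J\subseteq I$, and a vector $r$ which vanishes on $J$ and outside $I$. We maintain that $b$ is solvable exactly when $r$ is solvable on $I$. Initially $I$ contains all rows, $J$ is a fixed basis, and $r=c^J(b)$.

Call $j\in I$ *spare* if $I-j$ contains a basis. This means that $j\notin J$, or that $T^J_{ij}\ne0$ for some $i\in I\setminus J$. A round goes as follows.

1. Put $u=\|r\|_\infty$. If $u=0$, stop with output 0.
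2. For each spare $j$, apply Theorem 5.2 on $I$ to $r^j/u$, where
$$r^j=r+\eta ue_j-tug$$
and $e_j$ is the $j$th unit vector.
3. If no $r^j$ is solvable on $I$, stop with output $u$.
4. Otherwise remove the first successful $j$ from $I$, and obtain a basis $J'$ in the new $I$ by at most one exchange. Replace $J$ by $J'$. Replace $r$ by $|\Delta_{J'}|c^{J'}(r)$ on the new $I$, and by zero elsewhere.

If we stop in step 1, then $b$ is solvable.

Suppose that $u>0$ and that $r$ is solvable on $I$, with slack $\xi=A_Ix-r_I\ge0$. Take $i$ with $|r_i|=u$. Then $\xi_i-\sum_kT^J_{ik}\xi_k=-r_i$. So $\xi_j\ge\eta u$ for some $j$ which equals $i$ or has $T^J_{ij}\ne0$. This $j$ is spare, and $r^j$ is solvable on $I$. Hence we stop in step 3 only if $b$ is unsolvable.

Finally, suppose that $r^j$ is solvable on $I$ but $r$ is not. Take $w\in G$, supported in $I$, with $wr>0$. Then

$$0\ge wr^j>u(\eta w_j-t).$$

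So $w_j<\omega$, which means $w_j=0$. Thus $r$ is still unsolvable on $I-j$, and step 4 preserves the invariant.

Since $r=0$ when $I=J$, we stop within $m$ rounds. The output is zero if $b$ is solvable and positive otherwise.

*Part 2. Margins.* The current $r$ is obtained from $b$ by a linear map determined by the preceding pairs $(I,J)$, and $u=\pm r_i$ for some $i$. So there is a finite set $\mathcal L'$ of linear forms, independent of $t$ and $b$, whose values at $b$ include every possible $u$ and every possible $\ell(r+\eta ue_j,u)$ with $\ell\in\mathcal L$.

Fix a nontrivial linear relation among each $m+1$ members of $\mathcal L'$. Comparing the two largest terms gives a constant $\kappa$, independent of $b$, such that among any $m+1$ of these forms not vanishing at $b$, two have sizes within a factor $\kappa$. So for each $b$, the nonzero sizes lie within a factor $\kappa$ of at most $m$ numbers. Their ratios lie within a factor $\kappa^2$ of at most $m^2$ numbers.

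Call $t$ *bad for* $b$ if one of these ratios lies strictly between $\frac12t|\ell(g,0)|$ and $2t|\ell(g,0)|$ for some $\ell\in\mathcal L$. The bad $t$ lie in at most $m^2$ intervals, and the ratio of the endpoints of each is bounded independently of $b$.

Choose $t_1,\dots,t_{2m^2+1}$ in $(0,\eta\omega]$, decreasing so rapidly that no such interval can contain two of them. For every $b$, at least $m^2+1$ of them are not bad. If $t$ is not bad and $\ell$ depends on $b$, then

$$|\ell(r^j,u)|=|\ell(r+\eta ue_j,u)-tu\,\ell(g,0)|\ge\tfrac12t|\ell(g,0)|\,u.$$

The other forms are constant multiples of $u$. So there is $\theta>0$, depending only on $A$, such that for a parameter $t_k$ which is not bad, every tested form $\ell(r^j,u)$ is zero or has size at least $\theta u$.

*Part 3. The scheme.* Fix $t=t_k$. By the usual simulation of Turing machines, a round is carried out by a Boolean circuit of size $m^{O(\log(n+1))}$ with additional gates for the tests. A sign is found by asking whether $f>0$ and whether $-f>0$. The tested quantities are formed by switched schemes. So is the new $r$, whose entries are $0$ or $\pm F_K(r)$ by (2.1).

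Minima and $u=\|r\|_\infty$ are available in a scheme, since $\min(f,f')=-\max(-f,-f')$. Represent a bit by a line $\beta$ equal to $0$ or $u$, and translate as follows.

| Operation | Lines of the scheme |
|---|---|
| not $\beta$ | $u-\beta$ |
| $\beta$ and $\beta'$ | $\min(\beta,\beta')$ |
| the bit "$f>0$" | $\min(u,\max(0,\Lambda f))$ |
| $f$ switched by $\beta$ | $\max(-\Lambda\beta,\min(\Lambda\beta,f))$ |

The third entry is exact if $f\le0$ or $f\ge u/\Lambda$. The fourth is exact if $|f|\le\Lambda u$. The real inputs of the switched schemes have size at most $3u$, and there are finitely many switch settings. So one constant $\Lambda\ge1/\theta$ makes the whole round exact whenever $t$ is not bad for $b$.

Take $\Lambda$ also so large that the next unit satisfies $u'\le\Lambda u$. Each bit of $I$ and $J$ is then passed to the next round as $\min(u',\Lambda\beta)$. If step 3 stops the process, switch the new $r$ to zero. Once $u=0$, all lines of that round and of later rounds vanish.

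Chain $m$ rounds together, and let $\psi_k$ be the sum of their bits "stop in step 3". If $t_k$ is not bad for $b$, then $\psi_k(b)$ is the output of Part 1.

Let $\psi$ be the median of $\psi_1,\dots,\psi_{2m^2+1}$, computed by sorting with maxima and minima. If $b$ is solvable, more than half of the $\psi_k(b)$ are zero. If it is not, more than half are positive. So $\psi$ has the required signs, and its length is $m^{O(\log(n+1))}$. Q.E.D.

Three remarks delimit the result.

(1) The constants depend on $A$ and may be extremely large or small. We do not claim an efficient construction.

(2) The function $\psi$ decides membership exactly. We do not claim that it equals the largest violation in (1.2).

(3) Lemma 3.1 is the only source of superpolynomial growth. A procedure with the same guarantees and $(eL)^{O(1)}$ steps would give schemes of polynomial length. We have not proved such a bound.

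## 7. CONVEX SCHEMES

A *convex scheme* may introduce any linear form as a single line. Its other lines are $f+g$, $\max(f,g)$, and $\lambda f$ with $\lambda>0$. This covers Kohler's list, the example of Section 2, and Fourier–Motzkin elimination with any sharing of sums and maxima. For such schemes an exponential lower bound survives. The proof uses a decomposition in the style of Jerrum and Snir [8].

**Theorem 7.1**

*Let $n\ge1$ and $m=2n+2$, and let the $i$th row of $A$ be $(-1)^{\lceil i/2\rceil}(1,i,\dots,i^{n-1})$. Every convex scheme which defines the projection has length at least $2^{n/4}/3$.*

**Proof:**

Call a set a *transversal* if it consists of one index from each pair $\{2j-1,2j\}$. Any $n$ rows of $A$ are independent, and the dependence among $n+1$ ordered Vandermonde rows alternates in sign. So each of the $2^{n+1}$ transversals is the support of an extreme ray of $C$.

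Delete unused lines and let $s$ lines remain. Each line $f$ has the form $\max_{w\in P_f}wb$ for a polytope $P_f$. The three operations correspond to Minkowski sum, convex hull of a union, and dilation.

By Farkas' lemma, $P_\psi$ generates the cone $C$. In particular it has a nonzero vertex on every extreme ray. A translate of a positive multiple of each $P_f$ lies in $P_\psi$, so $wA$ is constant on $P_f$.

Let $\mu_f$ be the coordinatewise minimum of $P_f$, and put $Q_f=P_f-\mu_f$. All points of $Q_f$ are nonnegative. Also $Q_\psi=P_\psi$, since each index is omitted by some transversal. A linear form has $Q_f=\{0\}$, and sums and dilations carry over to the $Q_f$. For $f=\max(g,h)$, the polytope $Q_f$ is the convex hull of $Q_g$ and $Q_h$, translated by the nonnegative *shifts* $\mu_g-\mu_f$ and $\mu_h-\mu_f$ respectively.

Each $Q_f$ has at most one point with at most $n/2$ nonzero entries, for the difference of two would be a dependence among at most $n$ rows. List the supports of these points and of all the shifts, keeping only those of size greater than $n/4$. The list has at most $3s$ members.

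Given a transversal, start at a vertex of $Q_\psi$ having it as support. While the current vertex has more than $n/2$ nonzero entries, descend in the scheme. At a dilation the support does not change. At a sum or a maximum, the vertex is the sum of two nonnegative vectors, each a vertex of an earlier $Q_f$ or a shift. One of them has more than $n/4$ nonzero entries. Pass to it, and stop if it is a shift.

This process ends at a listed set contained in the transversal. Each listed set lies in at most $2^{n+1-n/4}$ transversals, so $3s\ge2^{n/4}$. Q.E.D.

For the same matrices Theorem 6.1 gives length $2^{O(\log^2(n+1))}$.

## 8. COMPARISON WITH OTHER METHODS

**(i) Elimination.** Kohler's method and its later refinements produce lists of inequalities; see [10] for a recent account. However well they remove redundancy, their output has at least $|G|$ members when $B$ and $d$ are unknown.

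**(ii) Linear programming.** OpenAI gave a strongly polynomial algorithm for linear programming in 2026; see [17] for an account and an explicit bound. It decides membership in $Y$ with polynomially many operations, which is fewer than we use. That model allows branching and products and quotients of computed numbers, so the result does not supply a scheme, and we do not use it.

As described in [17], the algorithm combines a calibration of minors, based partly on [4], with a recursive search related to [15]. Sections 3–5 follow the same broad plan. The additional work here is to keep every test linear in $b$, by means of the anchors, and then to remove the tests altogether. We have not determined whether the search in that algorithm can replace Lemma 3.1.

**(iii) Networks.** Schemes are, up to polynomial changes of size, neural networks with rectified linear units and no biases. Hertrich and Sering [7] found polynomial networks for maximum flow. Hertrich and Loho [6], and Black, Hertrich, Kober and Loho [2], related network size to extended formulations.

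The closest work we know is [18]. It converts Boolean optimization circuits into circuits over $(\max,+,-)$. In particular it obtains polynomial networks for the support function of any 0/1 polytope with a small extended formulation. For those polytopes its conclusion is stronger than ours, and the simulation of Boolean circuits by such networks should be credited to it. That consequence rests on rounding the extended formulation, which uses the 0/1 structure. We know of no earlier subexponential bound for schemes defining projections with arbitrary real coefficients.

**(iv) Other borrowed ideas.** The recursion of Section 3 comes from [13], and its calls at reduced budget recall Parys's algorithm for parity games [14]. The counting in Lemma 4.1 is a pigeonhole argument of Siegel's type. The placing of a new anchor between lower and upper bounds is the step used in McShane's extension theorem.

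## 9. APPLICATIONS

**(i) Polyhedra With Small Extended Formulations**

Let $Y$ be a projection of a polyhedron described by $m\ge2$ real inequalities. We may assume $n\le m$. By Theorem 6.1, $Y$ is exactly the zero set of a network with $m^{O(\log m)}$ rectified linear units. Only the first, affine, layer $y\mapsto d-By$ depends on $B$ and $d$.

**(ii) Convex Hulls**

The convex hull of $k$ points $v_i\in\mathbb R^p$ is the projection of

$$y=\sum_ix_iv_i,\qquad\sum_ix_i=1,\qquad x\ge0.$$

It is therefore the zero set of a network with $(k+p)^{O(\log(k+2))}$ units. This holds whatever the coordinates of the points, and however many facets the hull has.

**(iii) Linear Programs With Changing Right-Hand Sides**

Fix $A$ and a cost row $c$, and apply Theorem 6.1 to $A$ with the row $-c$ appended. One scheme of length $(m+1)^{O(\log(n+2))}$ then decides, for all real $b$ and $z$, whether $Ax\ge b$ has a solution with $cx\le z$.
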